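# First order asymptotics in weak KAM theory for action minimizing random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soga's weak KAM theory for random walks on a grid of mesh $h$ in $\mathbb T^d$ recovers the effective Hamiltonian of a time-periodic Tonelli Lagrangian with error $O(\sqrt h)$. For a fixed mesh ratio below the stability threshold, we find the exact term of order $h$, provided that almost minimizing curves near the Mather set separate subexponentially. The functional that gives this term then also governs the limits of discrete Mather measures and weak KAM solutions. In any dimension, the condition holds if the Mather measures have zero Lyapunov exponents, or if the Aubry set consists of finitely many, possibly degenerate, periodic orbits. For $d=1$ it holds at almost every cohomology class, with no assumption on the dynamics. The formula can fail at an exceptional class.

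## 1 Introduction

We identify the leading error in the approximation of weak KAM theory by action minimizing random walks, under a condition on almost minimizing curves that requires no hyperbolicity.

### 1.1 First order term of hyperbolic scaling limit

Let $L(x,t,\zeta)$ be a $C^2$ Tonelli Lagrangian on $\mathbb T^d\times\mathbb T\times\mathbb R^d$, as specified in Section 2, and let $H$ be its Legendre transform. For $c\in\mathbb R^d$, the effective Hamiltonian $\bar H(c)$ is the constant for which
$$u_t+H(x,t,c+u_x)=\bar H(c)\tag{1.1}$$
has a periodic viscosity solution, called a weak KAM solution. Soga [S3] studies the Lax–Friedrichs type equation
$$\frac1\tau\Big(\bar v_\delta(x,t+\tau)-\frac1{2d}\sum_{\omega=\pm e_i}\bar v_\delta(x+h\omega,t)\Big)+H(x,t,c+D_h\bar v_\delta(x,t))=\bar H_\delta(c).\tag{1.2}$$
Here $\delta=(h,\tau)$, $D_h$ is the central difference, and $\lambda=\tau/h$ lies below a threshold $\lambda_1$. He shows that (1.2) has a periodic solution for exactly one constant $\bar H_\delta(c)$. The solution is the value function of a controlled random walk, and the minimizing walks define discrete Mather measures. As $\delta\to0$, he proves that $\bar H_\delta-\bar H=O(\sqrt h)$ and that the solutions and measures converge along subsequences [S3, Theorems 3.9, 3.10, 3.13].

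A step of the walk with mean velocity $\pm\zeta$ has covariance $h\tau A(\zeta)$, where
$$A(\zeta):=\frac1{d\lambda}I-\lambda\,\zeta\otimes\zeta .$$
Let $G$ be the Green matrix on the Mather set, that is, the limit of the Hessians of the action from a fixed point in the remote past. For Mather measures $\mu$ of class $c$, put
$$\Gamma(\mu):=\frac12\int\big\{\operatorname{tr}(A(\zeta)G)+\lambda\,\zeta\cdot L_x\big\}\,d\mu,\qquad \Gamma_*(c):=\inf_\mu\Gamma(\mu).\tag{1.3}$$
We also introduce a number $\sigma(c)\ge0$, the exponential rate at which almost minimizing curves can separate.

*For fixed $\lambda<\lambda_1$, we prove that*
$$\bar H_\delta(c)=\bar H(c)-h\,\Gamma_*(c)+o(h)\tag{1.4}$$
*whenever $\sigma(c)=0$, and that the minimizers of $\Gamma$ then govern the limits of the discrete Mather measures and solutions (Theorem 3.4). For $d=1$, this applies to every $L$ and almost every $c$ (Theorem 4.3).*

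In any dimension, $\sigma(c)=0$ if all Mather measures have zero Lyapunov exponents, or if the Aubry set is a finite union of periodic orbits (Theorem 3.5). For arbitrary $d$ and $c$, we confine the limit points of $(\bar H-\bar H_\delta)/h$ to an explicit interval of length proportional to $\sigma(c)$. The pendulum shows that (1.4) can fail without the condition (Proposition 4.4). We do not decide whether a first order term exists when $\sigma(c)>0$, and we make no almost everywhere claim for $d\ge2$.

The mechanism is as follows. Holding the walk within distance $O(\sqrt h)$ of a minimizing orbit costs $h\Gamma$ per unit time. A walk can do better only by letting its fluctuations grow, and Liouville's formula shows that the saving is logarithmic in this growth.

Section 2 expands the cost of a walk along an extremal. Section 3 proves the results in arbitrary dimension, and Section 4 treats $d=1$.

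### 1.2 Selection problem and related literature

For the vanishing viscosity method, the first order term of the effective Hamiltonian decides which weak KAM solution is selected. This was shown for Aubry sets made of finitely many hyperbolic orbits by Bessi [Bes], Anantharaman–Iturriaga–Padilla–Sánchez-Morgado [AIPS] and Guerra–Sánchez-Morgado [GS]. Anantharaman [An] relates the selection of Mather measures to entropy and Hessians of the action. Tu–Zhang [TZ] prove a linear error bound for viscous effective Hamiltonians of general autonomous Tonelli type. Viscous solutions need not converge, by an example of Liu–Tran–Yu discussed in [MNT].

For (1.2) with $d=1$, error estimates and the approximation of KAM tori are treated in [S1]. The work closest to ours is Soga [S2]. It assumes $d=1$, finitely many hyperbolic periodic orbits joined by separatrices, and a uniform Lipschitz bound for $D_h\bar v_\delta$ near these orbits, which is left as an open question there. Its selection criterion is the average of $u_{xx}-\lambda^2u_{tt}$ along an orbit, where $u$ generates the unstable manifold. This average equals $2\lambda\Gamma$, so (1.3) extends Soga's functional to all Mather measures. Theorem 4.3 removes the hyperbolicity, the finiteness, the separatrices and the Lipschitz hypothesis.

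We use Bernard's $C^{1,1}$ subsolutions [Ber] and the theory of Green bundles [CI]. Section 4 also uses Mather's twist inequality [M1] and an estimate of Evans–Gomes [EG]. For related results on Lyapunov exponents of Aubry–Mather sets and on the staircase $\bar H'$, see Arnaud [Ar] and Shi–Xue [SX].

## 2 Random walk near Mather set

As in [S3], we assume that the Euler–Lagrange flow is complete and that

- (L1) $L$ is $C^2$;
- (L2) $L_{\zeta\zeta}>0$;
- (L3) $L$ is superlinear in $\zeta$;
- (L4) $|L_x|\le\alpha(1+|L|)$ for some $\alpha$.

We fix a compact convex set $P\subset\mathbb R^d$ and take $c\in P$. For the standard facts of time-periodic weak KAM theory, see [CIS].

### 2.1 Controlled random walk

The numbers $h^{-1}$ and $\tau^{-1}$ are even integers, and $\bar v_\delta$ is defined at the points $(hm,\tau k)$ with $m^1+\dots+m^d+k$ odd. Throughout, $\delta\to0$ with $\lambda\in(0,\lambda_1)$ fixed, where $\lambda_1=\lambda_1(L,P)$ is the threshold of [S3].

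We use the following facts from [S3, Theorems 2.12, 3.1, 3.10, 3.11]. For small $\delta$, equation (1.2) has a periodic solution with $|H_p(x,t,c+D_h\bar v_\delta)|_\infty\le(d\lambda_1)^{-1}$. Normalized by $\min\bar v_\delta=0$, these solutions are uniformly bounded. Every sequence of them has a subsequence converging uniformly to a weak KAM solution $u$, and $D_h\bar v_\delta\to u_x$ wherever $u_x$ exists.

Since $u$ is differentiable on the projected Mather set, the velocities in the Mather set satisfy
$$|\zeta|_\infty\le(d\lambda)^{-1}-\varepsilon_0\quad\text{for some }\varepsilon_0>0.\tag{2.1}$$

The walks of [S3] run backward in time. In Sections 2 and 3 we therefore put $s=-t$, $v=-\zeta$ and
$$\ell(x,s,v):=L(x,-s,-v)+c\cdot v+\bar H(c).$$
Let $\mathcal M$ be the Mather set in these variables, $\mathcal M_0$ its section at $s=0$, and $\Phi$ the time-one map. A Mather measure $\mu$ satisfies $\int\ell\,d\mu=0$, and its section $\mu_0$ is a $\Phi$-invariant probability measure on $\mathcal M_0$. Curves and walks are lifted to $\mathbb R^d$.

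A *walk* jumps from $X_k$ at time $s_k=k\tau$ to $X_k+h\omega$, $\omega\in\{\pm e_i\}$, with conditional probability $\frac1{2d}+\frac\lambda2\omega\cdot v_k$. The control $v_k$ is adapted and satisfies $|v_k|_\infty\le(d\lambda)^{-1}$. The martingale increments
$$m_k:=X_{k+1}-X_k-\tau v_k$$
have conditional covariance $h\tau A(v_k)$. In particular, $A\ge0$ on the control set.

For $T\in\mathbb N$, write $X(T):=X_{T/\tau}$ and
$$\mathcal C_T:=\sum_{0\le k<T/\tau}\tau\,\ell(X_k,s_{k+1},v_k),\qquad \Gamma_\delta:=\frac{\bar H(c)-\bar H_\delta(c)}h .$$
With $V:=\bar v_\delta(\cdot,0)$, the representation formula of [S3, Subsection 3.3] reads
$$V(x)+hT\Gamma_\delta=\min_{X_0=x}E[\mathcal C_T+V(X(T))].\tag{2.2}$$
One periodic feedback control attains the minimum for all $x$ and $T$.

The *occupation measure* of a walk on $[0,N]$ is the average of the laws of $(X_k,s_k,v_k)$, $0\le k<N/\tau$, on $\mathbb T^d\times\mathbb T\times\mathbb R^d$. A *discrete Mather measure* is the occupation measure of a walk with periodic feedback that starts from a stationary distribution on the torus and has $E\,\mathcal C_1=h\Gamma_\delta$. The minimizing measures of [S3, Theorem 3.5] are of this form.

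### 2.2 Subsolution and excess cost

A *subsolution* is a Lipschitz function $w$ on $\mathbb T^d\times\mathbb T$ such that
$$F:=\ell+w_s+v\cdot w_x\ge0$$
for a.e. $(x,s)$ and all $v$. Equivalently, $w(x,-t)$ is a subsolution of (1.1).

**Lemma 2.1.** *The $C^{1,1}$ subsolutions are uniformly dense among subsolutions. One of them has $F>0$ outside the projected Aubry set.*

*Proof.* For autonomous Tonelli Hamiltonians on closed manifolds, Bernard [Ber, Theorem A and Addendum] proves the density. He also shows that a subsolution strict on an open set can be replaced by a $C^{1,1}$ one strict on that set. Apply this at level $1$ to the Tonelli Hamiltonian
$$\exp\big(e+H(x,t,c+p)-\bar H(c)\big)+\big((|p|^2+e^2-R^2)_+\big)^3$$
on $T^*\mathbb T^{d+1}$. Its subsolutions are subsolutions of (1.1), and they include all those with Lipschitz constant at most $R$. A $C^1$ subsolution of (1.1) strict outside the projected Aubry set is provided by Massart [Mas]. ∎

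Let $w$ be a $C^{1,1}$ subsolution, and write $w(x)$ for $w(x,0)$. Constants may depend on $L,\lambda,c,w$. Constants denoted by $C$ do not depend on $T$.

Define a Lipschitz vector field $b$ by $\ell_v(x,s,b(x,s))=-w_x(x,s)$. For $v$ in a bounded set, there is $\theta>0$ with
$$F(x,s,v)\ge\theta|v-b(x,s)|^2.\tag{2.3}$$
Since $F$ vanishes on $\mathcal M$, the orbits in $\mathcal M$ solve $x'=b(x,s)$.

Let $S_T(x,y)$ be the minimum of $\int_0^T\ell$ over curves from $x$ to $y$. It is locally semiconcave, and for fixed $T$ its minimizers have bounded velocity when $|x-y|$ is bounded. For $f\in C(\mathbb T^d)$, put
$$D^f_T(x,y):=S_T(x,y)+f(y)-f(x).$$
Then $D^w_T\ge0$. Taylor's formula gives, along every path of every walk,
$$\Big|\mathcal C_T+w(X(T))-w(X_0)-\sum\tau F(X_k,s_k,v_k)-\sum w_x(X_k,s_k)\cdot m_k\Big|\le C_0hT.\tag{2.4}$$
Define the *excess*
$$\mathcal E_T:=E[\mathcal C_T+w(X(T))-w(X_0)],\qquad \mathcal E_T^+:=\mathcal E_T+2C_0hT\ge C_0hT .$$

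**Lemma 2.2.** *Consider a walk from a point $x$, and let $\beta'=b(\beta,s)$, $\beta(0)=x$. Then*
$$E\Big[\max_k|X_k-\beta(s_k)|^2+\sum\tau|v_k-\beta'(s_k)|^2\Big]\le C_T\mathcal E_T^+,\tag{2.5}$$
$$E\,D^w_T(x,X(T))\le C\mathcal E_T^+.\tag{2.6}$$

*Proof.* By (2.3) and (2.4), $\theta E\sum\tau|v_k-b(X_k,s_k)|^2\le\mathcal E_T^+$. The inequalities of Doob and Gronwall now give (2.5).

Since $D^w_T(x,X(T))\le\sum_{n<T}D^w_1(X(n),X(n+1))$, conditioning reduces (2.6) to $T=1$. The polygon through the points $EX_k$ has velocities $Ev_k$. Expand $\ell(X_k,s_{k+1},v_k)$ and $w(X(1))$ around the means. The linear terms have zero expectation, and (2.5) bounds the variances. Using the polygon as a competitor, we get $D^w_1(x,EX(1))\le C\mathcal E_1^+$. Finally, semiconcavity gives
$$E\,D^w_1(x,X(1))\le D_1^w(x,EX(1))+C\operatorname{Var}X(1).\qquad∎$$

### 2.3 Green matrix and separation exponent

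Along an orbit $\gamma$ in $\mathcal M$, let
$$Q(y,u):=\ell_{xx}y\cdot y+2\ell_{vx}y\cdot u+\ell_{vv}u\cdot u .$$
At the point of the orbit with time $s$, define a symmetric matrix $G^r$ by
$$G^ry\cdot y:=\min\Big\{\int_s^{s+r}Q(Y,Y')\ :\ Y(s)=y,\ Y(s+r)=0\Big\}.$$
Minimizing orbits have no conjugate points. Hence $G^r$ is continuous on $\mathcal M$, decreases in $r$, and is uniformly bounded below (cf. [CI]). It tends uniformly to $+\infty$ as $r\to0$. The *Green matrix* is $G:=\lim_{r\to\infty}G^r$.

A *Riccati solution* along $\gamma$ is a symmetric $C^1$ matrix function $W(s)$ such that, for all $y$ and $u$,
$$Q(y,u)+W'y\cdot y+2Wy\cdot u=\ell_{vv}(u-By)\cdot(u-By),\qquad B:=-\ell_{vv}^{-1}(W+\ell_{vx}).\tag{2.7}$$
The solutions of $J'=BJ$ are then Jacobi fields. Put
$$I(W):=\frac12\int_0^T\big\{\operatorname{tr}(A(\gamma')W)+\lambda(\ell_s-\gamma'\cdot\ell_x)\big\}\,ds .$$

Fix a small $a>0$, independent of $T$, to be chosen in Proposition 3.1. Along the orbit of $z\in\mathcal M_0$, the matrices $\hat G(s):=G^{T+a-s}$ form a Riccati solution on $[0,T]$. The function $I_T(z):=I(\hat G)$ is continuous on $\mathcal M_0$.

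The term $\ell_s$ is the derivative of $\ell-v\cdot\ell_v$ along orbits, so its mean vanishes. Since $A\ge0$ and $G^r\downarrow G$, every Mather measure satisfies
$$\frac1T\int I_T\,d\mu_0\ge\Gamma(\mu),\qquad\lim_{T\to\infty}\frac1T\int I_T\,d\mu_0=\Gamma(\mu).\tag{2.8}$$

Let $J_0$ be the matrix Jacobi field with $J_0(0)=0$ and $J_0(T)=I$. Let $\check G$ be the associated Riccati solution on $(0,T]$. Then $-\check G(T)y\cdot y$ is the minimum of $\int_0^TQ$ subject to $Y(0)=0$, $Y(T)=y$, and it is attained by $J_0y$. Consequently
$$0\le\hat G(T)-\check G(T)\le CI.$$
The first inequality is the nonnegativity of the second variation on $[0,T+a]$. For the second, use a test field that vanishes on $[0,T-1]$.

**Lemma 2.3.** *For $0<\kappa\le1$, the Riccati solution with $W(T)=(1-\kappa)\check G(T)+\kappa\hat G(T)$ exists on $[0,T]$, and*
$$I(W)\ge I_T(z)-\frac{\Lambda}{2\lambda}\log\frac1\kappa,\qquad \Lambda:=\max_{\mathcal M}\|\ell_{vv}\|.$$

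*Proof.* Let $J_1$ be the matrix Jacobi field of $\hat G$ with $J_1(T)=I$. The field associated with $W$ is $J=(1-\kappa)J_0+\kappa J_1$. By comparison, $\check G\le W\le\hat G$ on $(0,T]$, so $W$ exists there. It extends to $s=0$ because $J(0)=\kappa J_1(0)$ is invertible. Liouville's formula gives
$$\int_0^T\operatorname{tr}\big(\ell_{vv}^{-1}(\hat G-W)\big)\,ds=\log\frac{\det J_1(0)}{\det J(0)}=d\log\frac1\kappa .$$
Now use $\hat G-W\ge0$ and $A\le\frac{\Lambda}{d\lambda}\ell_{vv}^{-1}$. ∎

Call a number $K\ge1$ *admissible for $T\in\mathbb N$* if there are $f\in C(\mathbb T^d)$ and $r>0$ such that $D^f_T\ge0$ everywhere and
$$|y-y'|^2\le K\big(D^f_T(x,y)+D^f_T(x,y')\big)\tag{2.9}$$
whenever $(x,y)$ and $(x,y')$ both lie within distance $r$ of $(\gamma(0),\gamma(T))$ for some orbit $\gamma$ in $\mathcal M$. Let $K_T$ be the infimum of the admissible numbers. The *separation exponent* is
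$$\sigma(c):=\liminf_{T\to\infty}\frac1T\log K_T .$$
It depends only on $L$ and $c$, and it is finite by Theorem 3.5.

Any two points of $\mathbb T^d$ can be joined in time $T$ with action at most $C$, by following an orbit of $\mathcal M$ in between. Hence $D_T^f\ge0$ implies
$$\operatorname{osc}f\le C.\tag{2.10}$$

### 2.4 Expansion of cost along extremal

Fix $T$, an orbit $\gamma$ in $\mathcal M$, and a Riccati solution $W$ along it on $[0,T]$. Let $\gamma_\delta$ be extremals converging to $\gamma$ in $C^1$, with momenta $p_\delta=\ell_v(\gamma_\delta,s,\gamma_\delta')$. Given a walk for each $\delta$, put
$$\tilde v_k:=\frac{\gamma_\delta(s_{k+1})-\gamma_\delta(s_k)}\tau,\qquad Y_k:=X_k-\gamma_\delta(s_k),\qquad U_k:=v_k-\tilde v_k .$$

**Lemma 2.4.** *Suppose that $E[\max|Y_k|^2+\sum\tau|U_k|^2]=O(h)$. Then*
$$\mathcal C_T=\int_0^T\ell(\gamma_\delta,s,\gamma_\delta')\,ds+\Big[p_\delta\cdot Y-\tfrac12WY\cdot Y\Big]_0^T+hI(W)+\sum\big(W(s_k)Y_k-p_\delta(s_k)\big)\cdot m_k+\sum\tau\Theta_k+\varrho,$$
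*where $E|\varrho|=o(h)$ and $\Theta_k=O(|Y_k|^2+|U_k|^2)$. Moreover, there is a bounded modulus of continuity $\omega$ such that*
$$\Theta_k\ge-\big(\omega(|Y_k|)+o(1)\big)|Y_k|^2,$$
*and $|\Theta_k|\le(\omega(|Y_k|)+o(1))|Y_k|^2$ when $U_k=B(s_k)Y_k$.*

*Proof.* Expand around $z_k:=(\gamma_\delta(s_k),s_{k+1},\tilde v_k)$:
$$\ell(X_k,s_{k+1},v_k)=\ell(z_k)+\ell_x(z_k)\cdot Y_k+\ell_v(z_k)\cdot U_k+R_k(Y_k,U_k).$$
The curves $\gamma_\delta$ are bounded in $C^2$. Taylor's formula on each time step gives
$$\sum\tau\ell(z_k)=\int_0^T\ell(\gamma_\delta,s,\gamma_\delta')\,ds+\frac\tau2\int_0^T(\ell_s-\gamma'\cdot\ell_x)\,ds+o(h).\tag{2.11}$$
We have $\Delta Y_k:=Y_{k+1}-Y_k=\tau U_k+m_k$ and $p_\delta'=\ell_x$. Summation by parts gives
$$\sum\tau\big(\ell_x(z_k)\cdot Y_k+\ell_v(z_k)\cdot U_k\big)=[p_\delta\cdot Y]_0^T-\sum p_\delta(s_{k+1})\cdot m_k+O(\tau)\sum\tau(|Y_k|+|U_k|).\tag{2.12}$$

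Define
$$\Theta_k:=R_k(Y_k,U_k)+\tfrac12W'(s_k)Y_k\cdot Y_k+W(s_k)Y_k\cdot U_k .$$
Summing the increments of $\frac12WY\cdot Y$, we find that $\sum\tau(R_k-\Theta_k)$ equals
$$-\big[\tfrac12WY\cdot Y\big]_0^T+\sum W(s_{k+1})Y_k\cdot m_k+\frac12\sum W(s_{k+1})\Delta Y_k\cdot\Delta Y_k,$$
up to $o(1)\sum\tau(|Y_k|^2+|U_k|^2)$.

Now $|\Delta Y_k|\le Ch$, and the conditional mean of $\Delta Y_k\otimes\Delta Y_k$ is $h\tau\{A(\gamma'(s_k))+O(|U_k|)+o(1)\}$. So the last term of the display equals $\frac h2\int_0^T\operatorname{tr}(AW)\,ds$ up to $o(h)$ in $L^1$. Replacing $s_{k+1}$ by $s_k$ in the two martingale sums costs $O(h^{3/2})$ in $L^2$. This proves the identity.

As a function of $U_k$, the quantity $\Theta_k$ is uniformly convex on bounded sets. By (2.7) and the continuity of $D^2\ell$, its value and its gradient at $U_k=BY_k$ are bounded by $\omega(|Y_k|)+o(1)$ times $|Y_k|^2$ and $|Y_k|$, respectively. After enlarging $\omega$, both estimates follow. ∎

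## 3 Hyperbolic scaling limit – arbitrary dimension

We bound $\Gamma_\delta$ from above by steering a walk along a Mather orbit, and from below by estimating the cost of an arbitrary walk.

### 3.1 Upper bound of cost

**Proposition 3.1.** *For every $c\in P$, we have $\limsup_{\delta\to0}\Gamma_\delta\le\Gamma_*(c)$.*

*Proof.* For $z\in\mathcal M_0$, with orbit $\gamma_z$ and momentum $p_z$, put
$$M_\delta(z):=\max_x\Big\{V(x)+p_z(0)\cdot Y_0-\tfrac12G^a(z)Y_0\cdot Y_0\Big\},\qquad Y_0:=x-\gamma_z(0),$$
where $x$ runs over the grid at time $0$. The functions $V$ are uniformly bounded. So, if $a$ is small, any maximizer has $|Y_0|\le\varepsilon_0$ for all small $\delta$.

Fix $T$ and set
$$\Xi_\delta(z):=hT\Gamma_\delta+M_\delta(z)-M_\delta(\Phi^Tz)-\int_0^T\ell(\gamma_z,s,\gamma_z')\,ds .$$
Take any walk from a maximizer $x$, and define $Y_k,U_k$ relative to $\gamma_z$. Then (2.2) yields
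$$\Xi_\delta(z)\le E\,\mathcal C_T-\int_0^T\ell(\gamma_z,s,\gamma_z')\,ds-E\Big[p_z\cdot Y-\tfrac12G^aY\cdot Y\Big]_0^T.\tag{3.1}$$

We claim that $\Xi_\delta(z)\le hI_T(z)+o(h)$ uniformly in $z$. It suffices to consider sequences $z_\delta\to z$ of the following two kinds.

*Case 1: $|Y_0|^2/h\to\infty$.* Take $U_k=-Y_0$ for $s_k<1$ and $U_k=0$ afterwards. This control is allowed by (2.1), and $Y_k=(1-s_k)_+Y_0+\sum_{j<k}m_j$. By (2.11) and (2.12), the right side of (3.1) is at most
$$C_1|Y_0|^2-\tfrac12G^aY_0\cdot Y_0+O(h),$$
where $C_1$ is independent of $a$ and $T$. We fix $a$ so small that also $G^a\ge2(C_1+1)I$. Then $\Xi_\delta(z_\delta)/h\to-\infty$.

*Case 2: $|Y_0|^2=O(h)$.* Let $W=\hat G$ along $\gamma_z$. Take $U_k=BY_k$ if $|BY_k|\le\varepsilon_0$, and $U_k=0$ otherwise. The inequalities of Burkholder and Gronwall give $E\max|Y_k|^4=O(h^2)$. Hence Lemma 2.4 applies, with $E\sum\tau|\Theta_k|=o(h)$. The right side of (3.1) becomes
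$$hI_T(z)+\tfrac12E\big[(G^a-\hat G)Y\cdot Y\big]_0^T+o(h).$$
Along $\gamma_z$ we have $\hat G(T)=G^a$ and $\hat G(0)\le G^a$. Since $G^a$ is continuous, the middle term is at most $o(h)$.

This proves the claim. For a Mather measure $\mu$, invariance gives $\int\Xi_\delta\,d\mu_0=hT\Gamma_\delta$. Thus $\limsup\Gamma_\delta\le\frac1T\int I_T\,d\mu_0$, and (2.8) completes the proof. ∎

### 3.2 Lower bound of cost

Here $w$ is an arbitrary $C^{1,1}$ subsolution.

**Lemma 3.2.** *Let $K$ be admissible for $T$, with function $f$. Let $z\in\mathcal M_0$, and consider any walks from points $x_\delta\to\gamma_z(0)$. Then*
$$\liminf_{\delta\to0}\frac1h\Big\{\mathcal E_T+\frac1TE\,D^f_T(x_\delta,X(T))\Big\}\ge I_T(z)-\frac\Lambda{2\lambda}\log(CKT).$$

*Proof.* Write $\mathcal D:=E\,D_T^f(x_\delta,X(T))$. Since $\mathcal E_T\ge-C_0hT$ and $\mathcal D\ge0$, we may pass to a subsequence and assume that both are $O(h)$. By (2.6) and Markov's inequality, $X(T)$ has a possible value $y_\delta$ with
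$$D^f_T(x_\delta,y_\delta)\le3\mathcal D,\qquad D^w_T(x_\delta,y_\delta)=O(h).$$

Let $\gamma_\delta$ be a minimizer for $S_T(x_\delta,y_\delta)$. The integral of $F$ along it is $O(h)$. By (2.3) and Gronwall's inequality, $\gamma_\delta$ is within $O(\sqrt h)$ in $H^1$ of the integral curve of $b$ from $x_\delta$. Being bounded in $C^2$, it converges to $\gamma_z$ in $C^1$. Together with (2.5), this verifies the hypothesis of Lemma 2.4. The definition of $b$ also gives
$$E\sum\tau|p_\delta(s_k)+w_x(X_k,s_k)|^2=O(h).\tag{3.2}$$

Take $W$ from Lemma 2.3, with $\kappa$ to be chosen. The variable
$$Z:=\mathcal C_T+w(X(T))-w(x_\delta)-\sum w_x(X_k,s_k)\cdot m_k$$
has mean $\mathcal E_T$, and $Z\ge-C_0hT$ on every path by (2.4). We improve this bound on the event $\Omega_R:=\{\max|Y_k|\le R\sqrt h\}$, whose complement has probability $O(R^{-2})$ uniformly in $\delta$.

Put $y:=X(T)-y_\delta$. The curve $\gamma_\delta+J_0y$ joins $x_\delta$ to $X(T)$, and $w$ is a subsolution. Expanding the action of this curve, we obtain on $\Omega_R$
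$$\int_0^T\ell(\gamma_\delta,s,\gamma_\delta')\,ds+p_\delta(T)\cdot y-\tfrac12\check G(T)y\cdot y+w(X(T))-w(x_\delta)\ge-o(h).$$
Moreover, $Y_0=0$ and $W(T)-\check G(T)\le2C_2\kappa I$, with $C_2\ge1$ independent of $T$. Lemma 2.4 therefore gives, on $\Omega_R$,
$$Z\ge hI(W)-C_2\kappa|y|^2+\mathcal N+\varrho-o(h),$$
where
$$\mathcal N:=\sum\big(W(s_k)Y_k-p_\delta(s_k)-w_x(X_k,s_k)\big)\cdot m_k .$$

We have $E\mathcal N=0$, and $E\mathcal N^2=O(h^2)$ by (3.2). Hence $E[\mathcal N1_{\Omega_R}]=O(h/R)$. For small $\delta$, inequality (2.9) applies on $\Omega_R$ and gives $E[|y|^21_{\Omega_R}]\le4K\mathcal D$. Altogether,
$$\mathcal E_T\ge hI(W)-4C_2\kappa K\mathcal D-O(h/R)-o(h).$$
Choose $\kappa=(4C_2KT)^{-1}$, let $\delta\to0$ and then $R\to\infty$, and apply Lemma 2.3. ∎

**Proposition 3.3.** *Consider walks on $[0,N]$, $N=N_\delta\in\mathbb N$, with arbitrary initial distributions. Suppose that $\liminf hN>0$, that $E\,\mathcal C_N=O(hN)$, and that the occupation measures converge to $\nu$. Then $\nu$ is a Mather measure, and*
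$$\liminf_{\delta\to0}\frac{\mathcal E_N}{hN}\ge\Gamma(\nu)-\frac\Lambda{2\lambda}\sigma(c).$$

*Proof.* Summing the increments of a smooth periodic function $\varphi$ along the walk gives $\int(\varphi_s+v\cdot\varphi_x)\,d\nu=0$. Also $\int\ell\,d\nu=0$, so $\nu$ is a Mather measure.

The walks have bounded speed, so the time sections of the projected occupation measures are weakly equicontinuous in $s$. Hence the averages of the laws of $X(n)$, $n<N$, converge to the projection of $\nu_0$.

Fix $T,K,f$ as in Lemma 3.2, and fix $\varepsilon>0$. Since $\mathcal M_0$ is a graph, $I_T$ extends to a continuous function on $\mathbb T^d$. By Lemma 3.2 and compactness, the projection of $\mathcal M_0$ has a neighborhood $O$ such that, for small $\delta$, every walk from a point $x\in O$ satisfies
$$\mathcal E_T+\frac1TE\,D^f_T(x,X(T))\ge h\Big(I_T(x)-\frac\Lambda{2\lambda}\log(CKT)-\varepsilon\Big).$$
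For $x\notin O$, the left side is at least $-C_0hT$. The average probability that $X(n)\notin O$ tends to zero.

Apply these bounds conditionally on each interval $[n,n+T]$, $0\le n\le N-T$, and add them. The quantity $\mathcal E^+$ is nonnegative and additive over unit intervals, so the excesses add up to at most $T\mathcal E_N+2C_0hT^2$. By (2.6), telescoping and (2.10),
$$\sum_nE\,D^f_T(X(n),X(n+T))\le CT\mathcal E_N^++T\operatorname{osc}(f-w)\le C'ThN,$$
where $C'$ is independent of $T$. Divide the sum of the bounds by $ThN$, and let $\delta\to0$ and $\varepsilon\to0$. With (2.8), we obtain
$$\liminf\frac{\mathcal E_N}{hN}+\frac{C'}T\ge\Gamma(\nu)-\frac\Lambda{2\lambda T}\log(CKT).$$
Take $K\le2K_T$ and let $T\to\infty$ along a sequence realizing $\sigma(c)$. ∎

### 3.3 Effective Hamiltonian, Mather measure and weak KAM solution

**Theorem 3.4.** *Let $L$ be as in Section 2, let $d\ge1$, and fix $\lambda\in(0,\lambda_1)$. For every $c\in P$,*
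$$\Gamma_*(c)-\frac\Lambda{2\lambda}\sigma(c)\le\liminf_{\delta\to0}\frac{\bar H(c)-\bar H_\delta(c)}h\le\limsup_{\delta\to0}\frac{\bar H(c)-\bar H_\delta(c)}h\le\Gamma_*(c).\tag{3.3}$$
*If $\sigma(c)=0$, the following statements hold.*

1. *$\bar H_\delta(c)=\bar H(c)-h\Gamma_*(c)+o(h)$.*
2. *Every limit of discrete Mather measures is a Mather measure that minimizes $\Gamma$. In particular, the infimum in (1.3) is attained.*
3. *Let $\mathcal M^*\subset\mathbb T^d\times\mathbb T$ be the closure of the union of the projected supports of the minimizers of $\Gamma$. Every limit $u$ of the solutions $\bar v_\delta$ is the largest subsolution that agrees with $u$ on $\mathcal M^*$.*
4. *If $\Gamma$ has only one minimizer, the discrete Mather measures and the normalized solutions converge without passing to a subsequence.*

*Proof.* For the stationary walk of a discrete Mather measure, $E\,\mathcal C_N=\mathcal E_N=hN\Gamma_\delta$. Thus $\Gamma_\delta\ge-C_0$, and $\Gamma_\delta$ is bounded above by Proposition 3.1. Apply Proposition 3.3 with $N=1/h$. Along any subsequence on which the measures converge to some $\nu$, we get
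$$\liminf\Gamma_\delta\ge\Gamma(\nu)-\frac\Lambda{2\lambda}\sigma(c).$$
Together with Proposition 3.1, this proves (3.3) and claims 1 and 2.

For claim 3, we show that every subsolution $w$ satisfies
$$\min(u-w)=\min_{\mathcal M^*}(u-w).\tag{3.4}$$
By Lemma 2.1, we may assume that $w\in C^{1,1}$. We may also assume that $\min(u-w)=0$. The function $u-w$ is nonincreasing in $s$ along curves calibrated by $u$, so it vanishes at some point $(x,0)$. Start the optimal walks at grid points $x_\delta\to x$. By (2.2), uniformly in $n\in\mathbb N$,
$$\mathcal E_n-hn\Gamma_\delta=-E\,(u-w)(X(n),0)+o(1).\tag{3.5}$$

Take $n=\lceil r/h\rceil$ with $0<r\le1$. By Proposition 3.3 and claim 1, the lower limit of the left side of (3.5) is nonnegative. Since $u-w\ge0$, both sides tend to zero.

For $r=1$, Proposition 3.3 now shows that any limit $\nu$ of the occupation measures on $[0,1/h]$ minimizes $\Gamma$. Integrating the right side of (3.5) over $r\in(0,1]$ gives $\int(u-w)\,d\nu_0=0$. This proves (3.4).

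For claim 4, the convergence of the measures follows from claim 2. A unique minimizer is ergodic, because $\Gamma$ is the integral of a bounded Borel function. The difference of two subsolutions is constant along each orbit in $\mathcal M$, and is therefore constant on $\mathcal M^*$. Applying (3.4) in both directions, we see that any two limits of $\bar v_\delta$ differ by a constant. The normalization makes them equal. ∎

### 3.4 Vanishing of separation exponent

Let $\chi(c)$ be the supremum of the largest Lyapunov exponents of the ergodic Mather measures.

**Theorem 3.5.** *We always have $\sigma(c)\le2\chi(c)$. In every dimension, $\sigma(c)=0$ in each of the following cases.*

1. *All Mather measures have zero Lyapunov exponents.*
2. *The Aubry set in $\mathbb T^d\times\mathbb T\times\mathbb R^d$ is a finite union of periodic orbits, hyperbolic or not.*
3. *$L=\frac12|\zeta|^2-\mathcal V(x)$ with any $\mathcal V\in C^2(\mathbb T^d)$, and $c=0$.*

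*Proof.* Let $\iota(x):=(x,b(x,0))$ and $q\in\mathbb N$. On bounded sets, the supergradients $\eta$ of a nonnegative locally semiconcave function $D$ satisfy
$$|\eta|^2\le CD,\tag{3.6}$$
as one sees by moving in the direction $-\eta$. If $p$ is the momentum of a minimizer for $S_q(x,y)$, then $(-p(0)-w_x(x),\,p(q)+w_x(y))$ is a supergradient of $D^w_q$. Hence, for bounded $|x-y|$,
$$|\Phi^q\iota(x)-\iota(y)|^2\le C_qD^w_q(x,y).\tag{3.7}$$

Let $(x,y)$ be close to the endpoints of a Mather orbit on $[0,T]$, and let $x_n$ be the positions of a minimizer for $S_T(x,y)$ at integer times. The numbers $D^w_1(x_n,x_{n+1})$ add up to $D^w_T(x,y)$, which is small. By (3.7), the points $\iota(x_n)$ form a pseudo-orbit of $\Phi$ near the Mather orbit, and its squared errors add up to at most $CD_T^w(x,y)$.

Subtract two such pseudo-orbits with the same initial point. Their difference solves a linear recursion forced by these errors. As $r\to0$, the matrices of the recursion tend to $D\Phi$ along the Mather orbit. Thus (2.9) holds with $f=w$, small $r$, and
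$$K=CT\max_{0\le n\le T}\ \sup_{\mathcal M_0}\|D\Phi^n\|^2.\tag{3.8}$$
By the semi-uniform subadditive ergodic theorem [Sc], $\frac1n\log\sup_{\mathcal M_0}\|D\Phi^n\|\to\chi(c)$. Time reversal does not change $\chi$, since the flow is symplectic. This proves $\sigma\le2\chi$ and case 1.

In case 2, let $w$ be strict outside the projected Aubry set, and let $q$ be a common period. Each point of $\mathcal M_0$ is a fixed point of the $C^1$ map $\Phi^q$ and has a locally invariant $C^1$ center-stable manifold [Sh, Theorem III.7]. Choose local $C^1$ coordinates $(z^{cs},z^u)$ in which this manifold is $\{z^u=0\}$. In an adapted norm, $|z^u\circ\Phi^q|\ge(1+\varepsilon_1)|z^u|$ near the fixed point, for some $\varepsilon_1>0$.

Let $\psi\ge0$ be a continuous function on $\mathbb T^d$ that equals $|z^u\circ\iota|^2$ near the projection of $\mathcal M_0$. Near the zeros of $D_q^w$, inequality (3.7) gives
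$$(1+\varepsilon_1)\psi(x)-CD^w_q(x,y)\le\psi(y)\le C\big(\psi(x)+D^w_q(x,y)\big).$$
By strictness, $D^w_q$ has a positive lower bound elsewhere. So, for $f=w+\varepsilon\psi$ with $\varepsilon$ small, there is $\varepsilon'>0$ such that
$$D^f_q(x,y)\ge\varepsilon'\big(D^w_q(x,y)+\psi(x)+\psi(y)\big)\quad\text{for all }x,y.$$

Now let $T=nq$, and sample the minimizers at multiples of $q$. The $z^{cs}$-components form a pseudo-orbit of $\Phi^q$ restricted to the center-stable manifold. Its squared errors, together with the squared $z^u$-components, add up to at most $CD^f_T$. The derivative of the restricted map at the fixed point has spectral radius at most one, so its powers grow at most polynomially. The argument for (3.8) gives a polynomial bound for $K_{nq}$.

In case 3, $S_T(x,y)\ge|x-y|^2/(2T)$. Taking $f=0$ gives $K_T\le4T$. ∎

Case 1 includes KAM tori. In case 3 the Mather set consists of the equilibria at the maxima of $\mathcal V$, where $G=\sqrt{-D^2\mathcal V}$. Hence, whatever the set of maxima is,
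$$\bar H_\delta(0)=\max\mathcal V-\frac h{2d\lambda}\min_{\operatorname{argmax}\mathcal V}\operatorname{tr}\sqrt{-D^2\mathcal V}+o(h).$$

## 4 Hyperbolic scaling limit – one-dimensional case

Let $d=1$. We return to the original direction of time and use the following classical facts [Ba], [M2], [E].

- The function $\bar H$ is $C^1$, and $\rho:=\bar H'$ takes each irrational value only once.
- Backward calibrated curves for $c$ have rotation number $\rho(c)$.
- If $\rho(c)$ is irrational, the Mather measure is unique. The projection $\nu_c$ of its section at $t=0$ has no atoms. It is the unique invariant measure of a circle homeomorphism $g_c$, with rotation number $\rho(c)$, that represents the time-one map on the Mather set.

### 4.1 Rational rotation number

**Proposition 4.1.** *If $c$ is interior to an interval on which $\bar H$ is affine, then $\sigma(c)=0$.*

*Proof.* The slope on the interval is a rational number $j/q$, and $m:=c'j-q\bar H(c')$ is the same for all $c'$ in the interval. Let $S(x,y)$ be the minimum of $\int_0^qL$ over curves from $x$ to $y+j$. If $u_{c'}$ is a weak KAM solution and $U_{c'}(x):=c'x+u_{c'}(x,0)$, then
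$$S(x,y)-m\ge U_{c'}(y)-U_{c'}(x).\tag{4.1}$$
In particular, $S(x,x)\ge m$.

We recall Mather's twist inequality [M1]. For $x<x'$ and $y<y'$ in a bounded set, there is $\theta>0$, depending only on that set, with
$$S(x,y')+S(x',y)-S(x,y)-S(x',y')\ge\theta(x'-x)(y'-y).$$
Indeed, the minimizers for the first two terms meet at some time $t_0\in(0,q)$, with relative speed $\kappa$. Both solve the Euler–Lagrange equation, so $x'-x\le C\kappa t_0$ and $y'-y\le C\kappa(q-t_0)$. Exchange their tails, and cut one corner with a tent function whose height is a small multiple of $\kappa t_0(q-t_0)$. This lowers the total action by at least $C^{-1}\kappa^2t_0(q-t_0)$.

Since $S(x+1,y+1)=S(x,y)$, the mollifications $\tilde S$ of $S$ satisfy $-\partial_1\partial_2\tilde S\ge\theta1_{\{|x-y|\le1\}}$. If $\tilde U'(x):=\partial_2\tilde S(x,x)$, then
$$\tilde S(x,y)-\tilde S(x,x)-\tilde U(y)+\tilde U(x)=-\int_x^y\!\!\int_x^{r}\partial_1\partial_2\tilde S(r',r)\,dr'\,dr\ge\frac\theta2\min\{|y-x|^2,1\}.$$
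The derivatives $\tilde U'$ are periodic and uniformly bounded. Passing to a limit, we get a number $c_0$ and a Lipschitz function $U$ such that $U(x)-c_0x$ is periodic and
$$S(x,y)-m\ge U(y)-U(x)+\frac\theta2\min\{|y-x|^2,1\}.\tag{4.2}$$

Write $c=\varepsilon c_0+(1-\varepsilon)c'$, with $\varepsilon>0$ small and $c'$ in the interval. The function $f(x):=\varepsilon U(x)+(1-\varepsilon)U_{c'}(x)-cx$ is periodic. With $\varepsilon'=\varepsilon\theta/2$, inequalities (4.1) and (4.2) give $D^f_q(x,y)\ge\varepsilon'\min\{|x-y-j|^2,1\}$. By the Cauchy–Schwarz inequality,
$$D^f_{nq}(x,y)\ge\varepsilon'\min\big\{|x-y-nj|^2/n,\ 1\big\}.$$
The left side vanishes at the endpoints of Mather orbits, because it is continuous, nonnegative and has zero mean for every Mather measure. Hence $K_{nq}=O(n)$. ∎

### 4.2 Irrational rotation number

Let $\mathcal I:=\{c:\rho(c)\notin\mathbb Q\}$.

**Proposition 4.2.** *For almost every $c\in\mathcal I$, we have $\chi(c)=0$, and hence $\sigma(c)=0$.*

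*Proof.* For $c\in\mathcal I$, define $U_c$ as above, normalized by $U_c(0)=0$. It is semiconcave. Let $p(x,c)$ be its right derivative.

*Step 1: monotonicity.* Let $c<c'$ in $\mathcal I$, and let $x$ be a common point of differentiability of $U_c$ and $U_{c'}$. The two backward calibrated curves from $(x,0)$ are distinct minimizers, so they do not meet again. Since $\rho(c)<\rho(c')$, the curve for $c'$ lies to the left. Hence $p(x,c)\le p(x,c')$. It follows that $U_{c'}-U_c$ is nondecreasing, and that the inequality holds for all $x$.

*Step 2: two consequences of the subsolution inequality.* Now let $S(x,y)$ denote the minimum of $\int_0^1L$ over curves from $x$ to $y$. For $c,c'\in\mathcal I$, put
$$\Delta(x,y):=S(x,y)+\bar H(c')-U_{c'}(y)+U_{c'}(x)\ge0 .$$
For $x\in\operatorname{supp}\nu_c$, calibration gives
$$\Delta(x,g_cx)=\bar H(c')-\bar H(c)-(U_{c'}-U_c)(g_cx)+(U_{c'}-U_c)(x).$$
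The $\nu_c$-integral of this expression is $R(c,c'):=\bar H(c')-\bar H(c)-(c'-c)\rho(c)$.

At $(x,g_cx)$, the number $p(x,c')-p(x,c)$ is a supergradient of $\Delta$ in its first variable. So (3.6) gives the Evans–Gomes estimate
$$\int|p(x,c')-p(x,c)|^2\,d\nu_c(x)\le CR(c,c').\tag{4.3}$$

Next, $\Psi:=(U_{c'}-U_c)/(c'-c)$ is nondecreasing, with $\Psi(0)=0$ and $\Psi(x+1)=\Psi(x)+1$. Since $R(c,c')=o(|c'-c|)$, we have $\Psi\circ g_c-\Psi\to\rho(c)$ in $L^1(\nu_c)$ as $c'\to c$. The continuous function $\Psi_c(x):=\nu_c([0,x])$, extended to the lift, satisfies $\Psi_c\circ g_c-\Psi_c=\rho(c)$.

By ergodicity, every pointwise subsequential limit of $\Psi$ differs from $\Psi_c$ by a constant $\nu_c$-a.e. The image under $\Psi_c$ of a set of full measure is dense, so monotonicity extends this equality to all $x$. Evaluating at $0$ shows that the constant vanishes. By Helly's theorem,
$$\lim_{\mathcal I\ni c'\to c}\frac{U_{c'}(x)-U_c(x)}{c'-c}=\nu_c([0,x]).\tag{4.4}$$

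*Step 3: absolute continuity.* Let $\mathcal K\subset\mathcal I$ be compact. In the gaps of $\mathcal K$, redefine $U_c$ by linear interpolation in $c$. By Step 1, $U_c(x)$ is Lipschitz in $c$ and $p(x,\cdot)$ is nondecreasing. Let $\eta_x$ be the Stieltjes measure of $p(x,\cdot)$. Computing the measure $\partial_x\partial_cU$ in both orders and using (4.4), we find
$$dx\,\eta_x(dc)=\nu_c(dx)\,dc\quad\text{on }\mathbb T\times\mathcal K.\tag{4.5}$$

Almost every $c\in\mathcal K$ is a density point of $\mathcal K$ at which $\rho$ is differentiable. For such $c$ and small $\varepsilon$, choose $c_\pm\in\mathcal K$ with $\varepsilon\le\pm(c_\pm-c)\le2\varepsilon$. By (4.3),
$$\int\eta_x\big((c-\varepsilon,c+\varepsilon)\big)\,d\nu_c(x)\le\int\big(p(x,c_+)-p(x,c_-)\big)\,d\nu_c(x)=O(\varepsilon).$$
Fatou's lemma and (4.5) now show that, for a.e. $x$, the lower density of $\eta_x$ is finite at $\eta_x$-a.e. point of $\mathcal K$. A singular measure has infinite density almost everywhere with respect to itself. Hence $\eta_x$ is absolutely continuous on $\mathcal K$ for a.e. $x$.

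By (4.5), $\nu_c$ is absolutely continuous for a.e. $c\in\mathcal K$. By inner regularity, the same holds for a.e. $c\in\mathcal I$.

*Step 4: the exponents.* Suppose that $\nu_c=\varrho\,dx$. The section of the Mather set lies in the Lipschitz graph $\iota$. On it, $\Phi\circ\iota=\iota\circ g$, where $g$ is the bi-Lipschitz time-one map of $b$. At $\nu_c$-a.e. point,
$$D\Phi\,\iota'(x)=g'(x)\,\iota'(gx),\qquad\varrho(gx)\,g'(x)=\varrho(x).$$
Thus $\iota'/\varrho$ is a nonzero measurable invariant vector field. By Poincaré recurrence, its Lyapunov exponent is zero. The two exponents have sum zero, so both vanish. ∎

### 4.3 Almost every class and an exceptional class

**Theorem 4.3.** *Let $d=1$, and let $L$ be any Lagrangian as in Section 2. There is a set of full Lebesgue measure in $P$ on which claims 1–4 of Theorem 3.4 hold for every fixed $\lambda\in(0,\lambda_1)$. In particular, on this set,*
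$$\bar H_\delta(c)=\bar H(c)-\frac h2\min_\mu\int\Big\{\Big(\frac1\lambda-\lambda\zeta^2\Big)G+\lambda\zeta L_x\Big\}\,d\mu+o(h),$$
*where $\mu$ runs over the Mather measures of class $c$. The set contains every $c\in P$ that is interior to an interval on which $\bar H$ is affine.*

*Proof.* For each rational number, its preimage under $\rho$ is a point or an interval. So all but countably many $c\notin\mathcal I$ are covered by Proposition 4.1. Almost every $c\in\mathcal I$ is covered by Proposition 4.2. Now apply Theorem 3.4. ∎

The exceptional set cannot be removed, even for analytic Lagrangians.

**Proposition 4.4.** *Let $L=\frac12\zeta^2+\frac12\sin^2\pi x$, $c=2/\pi\in P$ and $\lambda<\min\{\lambda_1,1\}$. Then*
$$\limsup_{\delta\to0}\Gamma_\delta\le0<\frac\pi{2\lambda}=\Gamma_*(c).$$

*Proof.* Here $\bar H(c)=0$, and the only Mather measure is carried by the equilibrium $x=0$, where $G=\pi$. This gives the value of $\Gamma_*(c)$.

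We test (2.2) with a walk that runs just outside the separatrix. Put
$$k:=\sqrt{\log(1/h)},\qquad e:=hk,\qquad\xi(x):=\sqrt{\sin^2\pi x+e},\qquad \Pi:=\int_0^1\xi^{-1}dx\asymp k^2 .$$
We have $\xi\ge\sqrt e$, $|\xi^{(i)}|\le C\xi^{1-i}$ for $i\le3$, and $\int\xi^{-3}dx=O(1/e)$. Also
$$0\le\xi-|\sin\pi x|-\frac e{2\xi}\le\frac{e^2}{2\xi^3},\qquad\text{so}\qquad\int_0^1\xi\,dx-c=\frac e2\Pi+O(e).$$

Use the feedback $v_n=-\xi(X_n)$, and let $\langle\cdot\rangle$ denote the mean under a stationary occupation measure. For smooth periodic $\phi$, apply stationarity to a primitive of $\phi-\int\phi\,dx$. This gives
$$\langle\xi\phi\rangle=\langle\xi\rangle\int_0^1\phi\,dx+\frac h{2\lambda}\langle\phi'\rangle+O(h^2\|\phi''\|_\infty).$$
We make four choices of $\phi$.

- For $\phi=1/\xi$, we get $\langle\xi\rangle\Pi=1+O(h\langle\xi^{-2}\rangle+\sqrt h)$. In particular, $\langle\xi\rangle=O(k^{-2})$.
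- For $\phi=\xi^{-3}$, we then get $h\langle\xi^{-2}\rangle=O(k^{-2})$. Hence $\langle\xi\rangle\Pi=1+O(k^{-2})$.
- For $\phi=\xi'/\xi$, we get $\langle\xi'\rangle=O(1/k)$.
- For $\phi=\xi$, we get $\langle\xi^2\rangle=\langle\xi\rangle\int\xi\,dx+O(h/k)$.

By (2.2), $h\Gamma_\delta$ is at most the mean cost of this walk. Therefore
$$h\Gamma_\delta\le\langle\xi^2\rangle-\frac e2-c\langle\xi\rangle=\langle\xi\rangle\Big(\frac e2\Pi+O(e)\Big)-\frac e2+O(h/k)=O(h/k).\qquad∎$$

## References

[An] N. Anantharaman, On the zero-temperature or vanishing viscosity limit for certain Markov processes arising from Lagrangian dynamics, *J. Eur. Math. Soc.* 6 (2004).

[AIPS] N. Anantharaman, R. Iturriaga, P. Padilla and H. Sánchez-Morgado, Physical solutions of the Hamilton–Jacobi equation, *Discrete Contin. Dyn. Syst. B* 5 (2005).

[Ar] M.-C. Arnaud, The link between the shape of the irrational Aubry–Mather sets and their Lyapunov exponents, *Ann. of Math.* 174 (2011).

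[Ba] V. Bangert, Mather sets for twist maps and geodesics on tori, *Dynamics Reported* 1 (1988).

[Ber] P. Bernard, Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds, *Ann. Sci. École Norm. Sup.* 40 (2007).

[Bes] U. Bessi, Aubry–Mather theory and Hamilton–Jacobi equations, *Comm. Math. Phys.* 235 (2003).

[CI] G. Contreras and R. Iturriaga, Convex Hamiltonians without conjugate points, *Ergodic Theory Dynam. Systems* 19 (1999).

[CIS] G. Contreras, R. Iturriaga and H. Sánchez-Morgado, Weak solutions of the Hamilton–Jacobi equation for time periodic Lagrangians, arXiv:1307.0287.

[E] W. E, Aubry–Mather theory and periodic solutions of the forced Burgers equation, *Comm. Pure Appl. Math.* 52 (1999).

[EG] L. C. Evans and D. Gomes, Effective Hamiltonians and averaging for Hamiltonian dynamics I, *Arch. Ration. Mech. Anal.* 157 (2001).

[GS] E. Guerra and H. Sánchez-Morgado, Vanishing viscosity limits for space-time periodic Hamiltonian-Jacobi-Bellman equations, arXiv:1206.4716.

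[Mas] D. Massart, Subsolutions of time-periodic Hamilton–Jacobi equations, *Ergodic Theory Dynam. Systems* 27 (2007).

[M1] J. N. Mather, Modulus of continuity for Peierls's barrier, in *Periodic Solutions of Hamiltonian Systems and Related Topics*, Reidel (1987).

[M2] J. N. Mather, Differentiability of the minimal average action as a function of the rotation number, *Bol. Soc. Brasil. Mat.* 21 (1990).

[MNT] H. Mitake, P. Ni and H. V. Tran, Vanishing discount and viscosity selection problems for mechanical Hamilton–Jacobi equations, arXiv:2609.24009.

[Sc] S. J. Schreiber, On growth rates of subadditive functions for semiflows, *J. Differential Equations* 148 (1998).

[SX] T. Shi and J. Xue, On Aubry's completeness conjecture, arXiv:2605.00305.

[Sh] M. Shub, *Global Stability of Dynamical Systems*, Springer (1987).

[S1] K. Soga, More on stochastic and variational approach to the Lax–Friedrichs scheme, arXiv:1210.2178.

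[S2] K. Soga, Selection problems of $\mathbb Z^2$-periodic entropy solutions and viscosity solutions, arXiv:1501.03594.

[S3] K. Soga, Weak KAM theory for action minimizing random walks, arXiv:2010.12193.

[TZ] S. N. T. Tu and J. Zhang, On the regularity of stochastic effective Hamiltonian, arXiv:2312.15649.
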